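\documentclass{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\title{What the Choice of Pivots Is Worth in Similarity Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}
We ask how much can be gained by choosing the pivots of an index instead of
drawing them at random. Cost is the number of distance computations, points are
discarded by the triangle inequality alone, and every method may use the number
of pivots that suits it best. Our main test case is a set of $n$ uniform points
on the geodesic sphere $\mathbb S^{d-1}$, with $d$ proportional to $\log n$. The
queries are uniform range queries whose radius is asymptotically the nearest
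neighbour distance.

If the pivots are fixed before the query arrives, then with high probability the
best possible choice beats random pivots by a factor of at most $5+o(1)$, and the
factor $5$ occurs. Below a critical value of $d/\log n$ the gain is less than
$\sqrt2$. Above it, four transition values apart, the gain converges to $5$, $4$,
$3$, $2$ or $1$.

If the pivots are data points chosen while the query runs, we determine the exact
exponent of the optimal cost for every noncritical value of $d/\log n$, and give
an algorithm that attains it. Below the critical value the gain is now a power
of $n$.

Finally, on any compact homogeneous space whose balls have VC dimension $\Delta$,
the gain from fixed pivots is $O(\Delta\log n)$ with probability at least $0.99$.

\chapter*{Introduction}
Anyone who has given directions knows that some landmarks are more useful than
others. A pivot-based index also works with landmarks. It stores the distance
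from every record to a few reference objects, the pivots. A record whose distance
to some pivot is very different from that of the query cannot be a match, and
need not be examined. It is natural to believe that well-placed pivots will do
much better than arbitrary ones, and many selection methods have been proposed on
this belief \cite{BNC,ZCGJ}.

Volnyansky's thesis \cite{Vol} gives two reasons for doubt. Its theorem concerns
dimension $d=\omega(\log n)$, where concentration of measure defeats a moderate
number of pivots however they are placed. Its experiments concern low dimension,
where indexing does work, and there the selection methods tried perform almost
alike. An experiment, however, can only compare the methods that someone has
thought of. This suggests the following question.
\begin{quote}
Where pivots are of some use, by what factor can the \emph{best possible} pivots
beat random ones?
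\end{quote}
We study it chiefly for uniform data on the sphere with $d$ proportional to
$\log n$. This is the range in which the cost passes from a small power of $n$ to
a full scan. The answer depends on \emph{when} the pivots are chosen.

In Chapter 1 we fix the cost model and define the gain of pivot selection.

In Chapter 2 we compute the probability that a random pivot on the sphere is of
use for a given query and data point. We also bound the size of the clusters that
one pivot can serve.

In Chapter 3 we deal with the fact that pivots are selected after the dataset has
been seen. VC theory bounds the gain by $O(\Delta\log n)$ on all compact
homogeneous spaces, the Hamming cubes included (Theorem \ref{thm:hom}).

Chapter 4 contains the main result, Theorem \ref{thm:main}. On the sphere, pivots
fixed in advance gain at most a factor $5+o(1)$, even if they may be placed
anywhere on the sphere with full knowledge of the data. The constant is sharp,
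and it is reached at the top of a staircase with five steps.

In Chapter 5 the pivots are data points chosen during the query, as in the AESA
algorithm \cite{Vid}. Theorem \ref{thm:adaptive} gives the exact exponent of the
optimal cost, except at one critical ratio $d/\log n$. For $n=2^d$ points, for
example, the best fixed pivots cost about $n^{0.47}$ distance computations and
the best adaptive ones about $n^{0.34}$.

\chapter{Pivot-based indexes and their cost}
\section{The search problem}
Let $(\Omega,\rho)$ be a compact metric space with a Borel probability measure
$\mu$. The dataset $X$ is an i.i.d.\ sample of size $n$ from $\mu$. A query has a
centre $q\sim\mu$, independent of $X$, and asks for all data points within a given
radius $r$ of $q$.

\begin{definition}
A point $p$ \emph{separates} $q$ and $x$ if $|\rho(q,p)-\rho(x,p)|>r$.
\end{definition}

By the triangle inequality such an $x$ can be discarded. An index with pivot set
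$P\subset\Omega$ computes the distance from $q$ to every pivot, and then to every
data point that no pivot separates from $q$. As in \cite{Vol}, only these distance
computations are counted. The average cost of a query is
\[
\mathrm{cost}(P)=|P|+\sum_{x\in X}\mu\{q:\text{no }p\in P\text{ separates }q\text{ and }x\}.
\]
The cost of the best pivots is
\[
T=T(X)=\inf\{\mathrm{cost}(P):P\subset\Omega\text{ finite}\}.
\]
No limit is placed on storage or on the effort spent in finding $P$.

\section{Random pivots}
We assume throughout that $\Omega$ is \emph{homogeneous}: a group of
$\mu$-preserving isometries acts transitively on it. Put
\[
w(q,x)=\mu\{p:p\text{ separates }q\text{ and }x\},\qquad
F(\tau)=\mu^2\{(q,x):w(q,x)\leqslant\tau\},
\]
where $\mu^2=\mu\otimes\mu$. By homogeneity, $k$ independent random pivots have
expected cost $k+n\E(1-w)^k$ on every dataset, where $\E$ is taken over $\mu^2$.
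The cost of random pivots is therefore
\[
R=\min_{k\geqslant0}\bigl(k+n\E(1-w)^k\bigr).
\]
Clearly $T\leqslant R\leqslant n$. We call $R/T$ the \emph{gain} of pivot
selection.

To bound $T$ from below we look only at some of the pairs $(q,x)$. Let
$H\subset\Omega^2$ be a Borel set invariant under the group, and put
\[
h_H(p,x)=\mu\{q:(q,x)\in H,\ p\text{ separates }q\text{ and }x\},\qquad
I(H)=\int_Hw\,d\mu^2 .
\]
By transitivity, $\mu\{q:(q,x)\in H\}=\mu^2(H)$ for every $x$. Likewise the
integral of $h_H(p,\cdot)$ does not depend on $p$, and so equals its average over
$p$:
\begin{equation}\label{eq:mean}
\int h_H(p,x)\,d\mu(x)=I(H)\quad\text{for every }p\in\Omega .
\end{equation}

\begin{lemma}\label{lem:count}
Let $X'\subset X$ and $M\geqslant1$. If $\sum_{x\in X'}h_H(p,x)\leqslant M$ for all
$p\in\Omega$, then $T\geqslant|X'|\,\mu^2(H)/M$.
\end{lemma}
\begin{proof}
Put $B=|X'|\mu^2(H)$. By the union bound, any $k$ pivots cost at least
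$k+\max\{0,B-kM\}\geqslant k+(B-kM)/M=B/M$.
\end{proof}

\section{The asymptotic setting}\label{sec:setting}
Except in Section \ref{sec:hom}, $\Omega$ is the unit sphere
$\mathbb S^{d-1}\subset\mathbb R^d$ with geodesic distance and uniform measure. We
let $d\to\infty$ and assume that
\[
n^{-2/d}\to\sigma\in(0,1),\qquad r=r_d\to\theta,\qquad
\text{where }\sin^2\theta=\sigma,\ 0<\theta<\pi/2 .
\]
By \eqref{eq:cap} below, the condition on $r$ says that a query returns $e^{o(d)}$
points on average. It holds, for instance, for the median nearest neighbour
distance. Since $d/\log_2n\to2/\log_2(1/\sigma)$, a larger $\sigma$ means a higher
dimension. Our case distinctions depend on the sign of $\cos\theta-\sigma$, which
is positive exactly when
\[
\sigma<\sigma_*:=(\sqrt5-1)/2 .
\]
We write ``w.h.p.''\ for ``with probability tending to $1$'', and
$z_+=\max\{z,0\}$. The letter $c$ denotes positive constants independent of $d$.

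\chapter{The geometry of the sphere}
\section{The probability of separation}
Let $V(t)$ be the measure of a ball of radius $t$. Then $V'(t)=c_d\sin^{d-2}t$
with $c_d\leqslant\sqrt d$. Locally uniformly on $(0,\pi)$,
\begin{equation}\label{eq:cap}
\frac{\ln V(t)}d\to\ln\sin\min\{t,\pi/2\},\qquad
\frac{V'(t)}{d\,V(t)}\to(\cot t)_+ .
\end{equation}
The first limit is standard. The second follows from it because $\ln V$ is concave
and the limit function is continuously differentiable.

We also use a standard fact about projections. Let $(\varrho,\omega)$ be the polar
coordinates of the projection of a uniform point onto a plane through the origin.
Then $\omega$ is uniform and independent of $\varrho$, and
\begin{equation}\label{eq:plane}
\Pr(1-\varrho^2<y)=y^{(d-2)/2},\qquad0\leqslant y\leqslant1 .
\end{equation}

On the sphere $w(q,x)$ depends only on $\ph=\rho(q,x)$, and we write it as
$w(\ph)$. It vanishes for $\ph\leqslant r$. Put
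\[
W(\ph)=\frac{\cos\theta-\cos\ph}{1-\cos\ph}.
\]

\begin{lemma}\label{lem:w}
The function $w$ is continuous and strictly increasing on $[r,\pi)$. Locally
uniformly on $(\theta,\pi)$,
\[
\frac{\ln w}d\to\frac{\ln W}2,\qquad\frac{w'}{d\,w}\to\frac{W'}{2W}.
\]
\end{lemma}
\begin{proof}
Let $r<\ph<\pi$. Project $p$ onto the plane of $q$ and $x$, taking $q+x$ and $x-q$
as the directions of the axes. Write $\rho(q,p)=s+\delta$ and $\rho(x,p)=s-\delta$.
Then
\[
\varrho\cos\omega\cos\tfrac\ph2=\cos s\cos\delta,\qquad
\varrho\sin\omega\sin\tfrac\ph2=\sin s\sin\delta .
\]
Define
\begin{align*}
L(\omega)&=\frac{\sin^2\omega}{\sin^2(r/2)}-\frac{\cos^2\omega}{\cos^2(r/2)},\\
Q(\omega)&=\frac{\cos^2\omega\cos^2(\ph/2)}{\cos^2(r/2)}
+\frac{\sin^2\omega\sin^2(\ph/2)}{\sin^2(r/2)}
=1+\tfrac12(\cos r-\cos\ph)L(\omega).
\end{align*}
Substitution gives
\[
\varrho^2Q(\omega)=1+\bigl(\sin^2\delta-\sin^2\tfrac r2\bigr)L(s).
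\]
We have $\ph/2\leqslant s\leqslant\pi-\ph/2$, so $L(s)>0$. Hence $p$ separates $q$
and $x$ exactly when $\varrho^2Q(\omega)>1$. With $Y=1-1/Q$ and $\nu=(d-2)/2$,
formula \eqref{eq:plane} gives
\[
w(\ph)=\frac1{2\pi}\int_0^{2\pi}Y_+^{\nu}\,d\omega,\qquad
w'(\ph)=\frac\nu{2\pi}\int_0^{2\pi}Y_+^{\nu-1}\,\partial_\ph Y\,d\omega .
\]
Where $Y>0$ we have $L>0$ and hence $\partial_\ph Y>0$. This proves monotonicity.

As a function of $\omega$, $Y$ is largest exactly at $\pm\pi/2$, where it equals
$(\cos r-\cos\ph)/(1-\cos\ph)$. The normalized measures $Y_+^{\nu-1}d\omega$
concentrate at these two points, uniformly for $\ph$ in compact subsets of
$(\theta,\pi)$. Both limits follow.
\end{proof}

In particular $F(w(\ph))=V(\ph)$ for $\ph\geqslant r$. When
$H=\{(q,x):\rho(q,x)\leqslant\ph\}$ we write $h_\ph$ and $I(\ph)$ for $h_H$ and
$I(H)$.

\section{The scale at which the costs balance}
Suppose that $\sigma\leqslant\sigma_*$. The function
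$W(\ph)\sin^2\min\{\ph,\pi/2\}$ increases strictly on $(\theta,\pi)$. It starts
from $0$ and equals $\cos\theta\geqslant\sigma$ at $\pi/2$. So it takes the value
$\sigma$ at a unique $\ph_T\in(\theta,\pi/2]$. The number $u=\cos\ph_T$ satisfies
\begin{equation}\label{eq:u}
(\cos\theta-u)(1+u)=\sigma .
\end{equation}
Put
\[
\beta=\frac{2u(1+\cos\theta)}{(1+u)^2}.
\]
Since $(1+u)^2\geqslant4u$, we have $0\leqslant\beta<1$. If $\sigma<\sigma_*$ then
$\ph_T<\pi/2$ and $\beta>0$. If $\sigma=\sigma_*$ then $\ph_T=\pi/2$ and $\beta=0$.

\begin{lemma}\label{lem:scale}
Let $\sigma\leqslant\sigma_*$. For large $d$ there is $\ph_0=\ph_0(d)\to\ph_T$ such
that $\tau_0=w(\ph_0)$ satisfies $n\tau_0F(\tau_0)=1$. For each fixed $y>0$, the
solution $\ph$ of $w(\ph)=y\tau_0$ tends to $\ph_T$, and
\begin{equation}\label{eq:reg}
\frac{F(y\tau_0)}{F(\tau_0)}\to y^\beta,\qquad
nI(\ph)\to\frac{\beta\,y^{1+\beta}}{1+\beta}.
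\end{equation}
Moreover, for each fixed $\kappa>0$,
\begin{equation}\label{eq:R}
\limsup\tau_0R\leqslant\kappa+\Gamma(1+\beta)\kappa^{-\beta}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:cap} and Lemma \ref{lem:w}, $d^{-1}\ln(nVw)$ converges to a function
that changes sign at $\ph_T$. This gives $\ph_0$.

Near $\ph_T$ the derivative of $\ln w$ is of order $d$. The derivative of $\ln V$
with respect to $\ln w$ converges there uniformly to the continuous function
$2(\cot\ph)_+W/W'$. At $\ph_T$ this function equals
\[
\frac{2u(\cos\theta-u)}{(1-\cos\theta)(1+u)},
\]
which is $\beta$ by \eqref{eq:u}. Integrating, we obtain $\ph\to\ph_T$ and the first
limit in \eqref{eq:reg}. Since $\beta<1$, we also obtain
\begin{equation}\label{eq:dom}
F(y\tau_0)\leqslant yF(\tau_0)\qquad\text{for }1\leqslant y\leqslant e^{cd}.
\end{equation}
The second limit in \eqref{eq:reg} follows by bounded convergence from
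\[
nI(\ph)=n\int_0^{y\tau_0}\bigl(F(y\tau_0)-F(t)\bigr)\,dt
=\int_0^y\frac{F(y\tau_0)-F(t\tau_0)}{F(\tau_0)}\,dt .
\]

Now take $k=\lceil\kappa/\tau_0\rceil$ random pivots. Since
$\E(1-w)^k\leqslant\E e^{-kw}=\int_0^\infty e^{-y}F(y/k)\,dy$, we have
\[
\tau_0R\leqslant\kappa+\tau_0+\int_0^\infty e^{-y}\,\frac{F(y\tau_0/\kappa)}{F(\tau_0)}\,dy .
\]
Here $\tau_0\to0$. The range $y>\kappa e^{cd}$ contributes at most
$n\exp(-\kappa e^{cd})\to0$, because $F(\tau_0)\geqslant1/n$. On the remaining
range \eqref{eq:dom} allows dominated convergence, which gives \eqref{eq:R}.
\end{proof}

\section{Clusters}
A typical query lies at distance about $\pi/2$ from any given pivot. A pivot
therefore discards, for nearly all queries, the data points within somewhat less
than $\pi/2-\theta$ of it. We need to know how many such points there can be.

For fixed $j$, the off-diagonal entries of the Gram matrix $G$ of $j$ independent
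uniform points have density
\begin{equation}\label{eq:gram}
c_{d,j}\,(\det G)^{(d-j-1)/2},\qquad\ln c_{d,j}=O(\ln d),
\end{equation}
on the set where $G$ is positive definite \cite[Section 5.1]{Mui}. The use of this
density to count tuples, with the regular simplex as the extremal configuration,
comes from the analysis of lattice sieving \cite{HK}.

For $j\geqslant2$ put
\[
D_j(s)=js\left(\frac{j(1-s)}{j-1}\right)^{j-1}.
\]
The function $s^{1-j}D_j(s)=j^j(j-1)^{1-j}s^{2-j}(1-s)^{j-1}$ decreases strictly on
$(0,1)$, and equals $1$ at a unique point $\sigma_j$. We also set $\sigma_1=1$.
Numerically,
\[
\sigma_2=0.75,\quad\sigma_3\approx0.6821,\quad\sigma_4\approx0.6467,\quad
\sigma_5\approx0.6243,\quad\sigma_*\approx0.6180 .
\]
At $s=\sigma_*$ the function equals $j^j(j-1)^{1-j}\sigma_*^j$. This is about $1.10$
for $j=5$ and about $0.83$ for $j=6$. Hence
\[
\sigma_6<\sigma_*<\sigma_5 ,
\]
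which is the source of the number five in our main result.

\begin{lemma}\label{lem:crowd}
Let $m\geqslant1$, $\sigma\geqslant\sigma_*$ and $\sigma>\sigma_{m+1}$. There is
$\zeta>0$ such that, w.h.p., some $X'\subset X$ of size $n-o(n)$ has the following
property. For every $p\in\Omega$, at most $m$ points $x\in X'$ satisfy
$|\langle p,x\rangle|\geqslant\sin(\theta-\zeta)$.
\end{lemma}
\begin{proof}
Put $j=m+1$. Choose $\zeta$ so small that $s=\sin^2(\theta-\zeta)$ satisfies $s>1/2$
and $\sigma^{1-j}D_j(s)<1$.

Suppose that $\langle p,x_i\rangle^2\geqslant s$ for $i=1,\dots,j$. The Gram matrix
of the $x_i$ has trace $j$, and its largest eigenvalue is
$\lambda\geqslant\sum_i\langle p,x_i\rangle^2\geqslant js>1$. By the inequality of
arithmetic and geometric means,
\[
\det G\leqslant\lambda\left(\frac{j-\lambda}{j-1}\right)^{j-1}\leqslant D_j(s),
\]
since the middle expression decreases for $\lambda\geqslant1$. By \eqref{eq:gram},
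the expected number of $j$-subsets of $X$ with $\det G\leqslant D_j(s)$ is at most
$n^jD_j(s)^{d/2}e^{o(d)}\leqslant ne^{-cd}$. Obtain $X'$ by deleting all members of
such subsets, and apply Markov's inequality.
\end{proof}

\chapter{Statistical learning theory}
Equation \eqref{eq:mean} says that all pivots are equally useful on a fresh
sample. On the sample at hand some will be better than others. In this chapter we
bound that advantage uniformly over all pivots.

\section{Homogeneous spaces}\label{sec:hom}
We use the relative deviation inequality of Vapnik and Chervonenkis, in the form
of \cite[Theorem 5.1]{BBL}. Let $\mu_n$ be the empirical measure and let $S$ be the
growth function of a class of sets. With probability at least $1-\eta$, every set
$C$ of the class satisfies
\[
\mu_n(C)-\mu(C)\leqslant2\sqrt{\mu_n(C)\,\frac{\ln S(2n)+\ln(4/\eta)}n}.
\]
This implies $|X\cap C|\leqslant2n\mu(C)+4\ln S(2n)+4\ln(4/\eta)$. Integrating the
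tail,
\begin{equation}\label{eq:vc}
\E\sup_C\bigl(|X\cap C|-2n\mu(C)\bigr)_+\leqslant4\ln S(2n)+10 .
\end{equation}

\begin{theorem}\label{thm:hom}
Let $\Omega$ be a compact homogeneous space whose closed balls have VC dimension at
most $\Delta$, where $\Delta\geqslant1$. For every $n$, every $r>0$ and every
$\eta\in(0,1)$, with probability at least $1-\eta$,
\[
R\leqslant144\,\eta^{-1}\Delta\ln(2n+2)\;T .
\]
\end{theorem}
\begin{proof}
Put $\Lambda=16\Delta\ln(2n+2)$. Let $\tau>0$ be the least number with
$n\tau F(\tau)\geqslant\Lambda$. It exists because $F$ is nondecreasing and right
continuous.

We first show that $R\leqslant3\Lambda/\tau$. If $\tau>1$, then
$R\leqslant n=\Lambda/\tau$. Otherwise take $k=\lceil2\tau^{-1}\ln n\rceil$, so that
\[
R\leqslant k+nF(\tau/2)+ne^{-k\tau/2}\leqslant\frac{2\ln n+2\Lambda}\tau+2
\leqslant\frac{3\Lambda}\tau .
\]

For the lower bound on $T$, let $H=\{w\leqslant\tau\}$ and $H_q=\{x:(q,x)\in H\}$.
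The points that $p$ separates from $q$ form a set of the type
\[
C=\{x:\rho(x,p)<s\text{ or }\rho(x,p)>t\}.
\]
By Sauer's lemma this class has $S(2n)\leqslant(2n+2)^{2\Delta}$, and intersecting
it with a fixed $H_q$ does not increase $S$. So by \eqref{eq:vc} the random variable
\[
Z=\int\sup_C\bigl(|X\cap H_q\cap C|-2n\mu(H_q\cap C)\bigr)_+\,d\mu(q)
\]
has $\E Z\leqslant\Lambda$. (The supremum may be restricted to rational $s,t$ and a
countable dense set of centres, so $Z$ is measurable.) With probability at least
$1-\eta$ we have $Z\leqslant\Lambda/\eta$. Then, by \eqref{eq:mean}, every $p$
satisfies
\[
\sum_{x\in X}h_H(p,x)\leqslant2nI(H)+Z\leqslant2n\tau F(\tau)+\Lambda/\eta
\leqslant3n\tau F(\tau)/\eta .
\]
Lemma \ref{lem:count} gives $T\geqslant\eta/(3\tau)$, and hence
$R\leqslant9\Lambda T/\eta$.
\end{proof}

The Hamming cube $\{0,1\}^d$ has at most $(d+1)2^d$ balls. The gain on it is
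therefore $O(d\log n)$ with probability at least $0.99$, whatever the relation
between $d$, $n$ and $r$.

\section{A sharper bound on the sphere}
To obtain a constant we must replace the error term $\Lambda$ by one that tends to
zero. This is possible for summands that are exponentially small.

\begin{lemma}\label{lem:net}
Fix $\eps,c>0$ and any deterministic sequence $\ph=\ph(d)$. W.h.p., every
$p\in\mathbb S^{d-1}$ satisfies
\[
\sum_{x\in X}\min\{h_\ph(p,x),e^{-cd}\}\leqslant(1+\eps)nI(\ph)+\eps .
\]
\end{lemma}
\begin{proof}
For fixed $p$ the summands are independent and lie in $[0,e^{-cd}]$. By
\eqref{eq:mean} their sum has mean at most $nI(\ph)$. Apply the exponential Markov
inequality with parameter $e^{cd}\ln(1+\eps)$. It shows that the sum exceeds
$(1+\eps)nI(\ph)+\eps/2$ with probability at most
$\exp\bigl(-\tfrac\eps2e^{cd}\ln(1+\eps)\bigr)$. This permits a union bound over an
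$n^{-2}$-net of the sphere, which has $e^{O(d^2)}$ points.

Moving $p$ by at most $n^{-2}$ changes $\rho(q,p)-\rho(x,p)$ by at most $2n^{-2}$.
This affects separation only if $\rho(q,p)$ lies in one of two intervals of length
$4n^{-2}$. Since $V'\leqslant\sqrt d$, each summand changes by at most
$8\sqrt d\,n^{-2}$, and the sum changes by $o(1)$.
\end{proof}

\chapter{Pivots fixed before the query}
\section{What no selection can achieve}
\begin{lemma}\label{lem:lower}
Fix $\eps>0$ and a deterministic sequence $\ph=\ph(d)$, and put
$M=(1+\eps)nI(\ph)+\eps$.
\begin{enumerate}
\item[(a)] If $\limsup\ph<\pi/2$, then w.h.p.\ $T\geqslant nV(\ph)/\max\{1,M\}$.
\item[(b)] If $m\geqslant1$, $\sigma\geqslant\sigma_*$ and $\sigma>\sigma_{m+1}$,
then w.h.p.\ $T\geqslant(1-\eps)nV(\ph)/(m+M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a) we have $h_\ph\leqslant V(\ph)\leqslant e^{-cd}$, so Lemmas
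\ref{lem:net} and \ref{lem:count} apply directly.

In case (b) take $\zeta$ and $X'$ from Lemma \ref{lem:crowd}, and consider any $p$.
All but at most $m$ points $x\in X'$ have $|\rho(x,p)-\pi/2|<\theta-\zeta$. For
large $d$, such an $x$ is separated by $p$ only from queries with
$|\rho(q,p)-\pi/2|>\zeta/2$. Hence
\[
h_\ph(p,x)\leqslant2V(\pi/2-\zeta/2)\leqslant e^{-cd}.
\]
Each of the other points contributes at most $1$. By Lemma \ref{lem:net}, w.h.p.\
$\sum_{x\in X'}h_\ph(p,x)\leqslant m+M$ for all $p$. Now apply Lemma
\ref{lem:count}.
\end{proof}

\section{What selection can achieve}
We will divide almost all of $X$ into tight clusters of $m$ points and put one
pivot at the centre of each. The division comes from Kahn's form of the
Frankl--R\"odl--Pippenger theorem.

\begin{theorem}[Kahn \cite{Kah}]\label{thm:kahn}
For every $m\geqslant2$ and $\xi>0$ there is $\delta>0$ with the following property.
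Give the edges of an $m$-uniform hypergraph nonnegative weights, so that the total
weight through each vertex is at most $1$ and the total weight through each pair of
distinct vertices is at most $\delta$. Then there is a matching whose size is at
least $1-\xi$ times the sum of all weights.
\end{theorem}

\begin{lemma}\label{lem:upper}
Let $2\leqslant m\leqslant5$ and $\sigma_*<\sigma<\sigma_m$. For every $\xi>0$,
w.h.p.\ $T\leqslant(1/m+4\xi)n$.
\end{lemma}
\begin{proof}
Choose $s\in(\sigma,1)$ with $\sigma^{1-m}D_m(s)>1$, and put
$t=(ms-1)/(m-1)\in(0,1)$. The $j\times j$ matrix with diagonal entries $1$ and all
other entries $t$ has determinant
\[
b_j=(1+(j-1)t)(1-t)^{j-1},
\]
and $b_m=D_m(s)$. The function $f(j)=\ln b_j-(j-1)\ln\sigma$ is concave in $j$, with
$f(1)=0<f(m)$. Thus $f(j)>0$ for $2\leqslant j\leqslant m$.

Fix a small $\eta>0$. Call an $m$-subset of $X$ an \emph{edge} if all its pairwise
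inner products are within $\eta$ of $t$.

\emph{One pivot serves an edge.} If all the inner products equal $t$, the normalized
sum $p$ of the $m$ points has inner product $\sqrt s>\sin\theta$ with each of them.
So for small $\eta$ there is $\eps>0$ such that every edge lies within distance
$\pi/2-\theta-2\eps$ of its normalized sum $p$. For large $d$, this $p$ separates
every point of the edge from every $q$ with $\rho(q,p)\geqslant\pi/2-\eps$. Given a
matching, take one such pivot for each of its edges. The cost is at most
\[
n/m+\#\{\text{unmatched points}\}+nV(\pi/2-\eps).
\]
The last term is $o(n)$. It remains to find a matching that misses at most $3\xi n$
points.

\emph{The hypergraph is nearly regular.} By \eqref{eq:gram} the expected degree of a
vertex is
\[
N=\exp\bigl(\tfrac d2(f(m)+O(\eta))+o(d)\bigr).
\]
Condition on $j\geqslant2$ points whose inner products are within $\eta$ of $t$. By
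rotation invariance, the conditional density of the Gram matrix after adding $m-j$
further points is a ratio of two densities \eqref{eq:gram}. So these further points
complete an edge with probability at most
\[
\exp\bigl(\tfrac d2(\ln b_m-\ln b_j+O(\eta))+o(d)\bigr).
\]
Let $J$ be the number of ordered pairs of edges, equal or not, that share at least
two points. If $\eta$ is small enough, then
\[
\E J\leqslant nN\sum_{j=2}^m\exp\bigl(\tfrac d2(f(m)-f(j)+O(\eta))+o(d)\bigr)=o(nN^2).
\]
Two $m$-subsets with exactly one common point are edges independently of each
other, again by rotation invariance. Write $\deg(x,y)$ for the number of edges
containing both $x$ and $y$. We obtain
\[
\E\sum_x(\deg x-N)^2\leqslant m\,\E J,\qquad
\sum_{\{x,y\}}\deg(x,y)^2\leqslant\binom m2J .
\]
So w.h.p.\ both sums are $o(nN^2)$. By the Cauchy--Schwarz inequality there are then
$(1+o(1))nN/m$ edges.

\emph{The matching.} Take $\delta$ from Theorem \ref{thm:kahn}. Delete every edge
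that contains a vertex of degree above $(1+\xi)N$ or a pair of degree above
$\delta N$. The number of deleted edges is at most
\[
\frac{1+\xi}{\xi^2N}\sum_x(\deg x-N)^2+\frac1{\delta N}\sum_{\{x,y\}}\deg(x,y)^2=o(nN).
\]
Give each remaining edge the weight $1/((1+\xi)N)$. Theorem \ref{thm:kahn} yields a
matching that covers at least $(1-o(1))n(1-\xi)/(1+\xi)\geqslant(1-3\xi)n$ points.
\end{proof}

\section{Main result}
\begin{theorem}\label{thm:main}
Let $X$ consist of $n$ independent uniform points on the geodesic sphere
$\mathbb S^{d-1}$, where $d\to\infty$ and $n^{-2/d}\to\sigma\in(0,1)$. Let the query
radius tend to $\theta=\arcsin\sqrt\sigma$.
\begin{enumerate}
\item For every $\sigma$ and every $\eps>0$, w.h.p.\ $R\leqslant(5+\eps)T$.
\item Suppose that $\sigma>\sigma_*$ and $\sigma_{m+1}<\sigma<\sigma_m$, where
$1\leqslant m\leqslant5$. Then $R/n\to1$, and $T/n\to1/m$ in probability. In
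particular the constant $5$ cannot be lowered.
\item Suppose that $\sigma<\sigma_*$. Then for every $\eps>0$, w.h.p.
\[
R\leqslant\bigl(\Gamma(2+\beta)^{1/(1+\beta)}+\eps\bigr)T,
\qquad\text{and}\qquad\Gamma(2+\beta)^{1/(1+\beta)}<\sqrt2 .
\]
In this case both costs are $(\sin\ph_T/\sin\theta)^{d+o(d)}$ w.h.p.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The case $\sigma>\sigma_*$.} Here $W(\pi/2)=\cos\theta<\sigma$, so we can fix
$\ph>\pi/2$ with $W(\ph)<\sigma$. Then $V(\ph)\to1$ and
$nI(\ph)\leqslant nw(\ph)\to0$. For $k\leqslant n$ we have
$\E(1-w)^k\geqslant V(\ph)(1-nw(\ph))$, so $R/n\to1$.

Lemma \ref{lem:lower}(b) gives $T\geqslant(1-o(1))n/m$ w.h.p.\ whenever
$\sigma>\sigma_{m+1}$. This always applies with $m=5$, which proves part 1 in this
case. The matching upper bound in part 2 is Lemma \ref{lem:upper} for
$m\geqslant2$, and $T\leqslant n$ for $m=1$.

\emph{The case $\sigma<\sigma_*$.} Define $y$ by $y^{1+\beta}=(1+\beta)/\beta$, and
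$\ph$ by $w(\ph)=y\tau_0$. By Lemma \ref{lem:scale},
\[
\ph\to\ph_T<\pi/2,\qquad nI(\ph)\to1,\qquad\tau_0\,nV(\ph)\to y^\beta .
\]
Lemma \ref{lem:lower}(a) then gives, w.h.p.,
\[
\tau_0T\geqslant\Bigl(\frac{1+\beta}\beta\Bigr)^{\beta/(1+\beta)}-o(1).
\]
On the other hand, \eqref{eq:R} with $\kappa^{1+\beta}=\beta\,\Gamma(1+\beta)$ gives
\[
\tau_0R\leqslant\frac{1+\beta}\beta\bigl(\beta\,\Gamma(1+\beta)\bigr)^{1/(1+\beta)}+o(1).
\]
The ratio of these two constants is $\Gamma(2+\beta)^{1/(1+\beta)}$. By strict
log-convexity of $\Gamma$, the function $\Gamma(1+x)^{1/x}$ is strictly increasing.
Since $\beta<1$, the ratio is less than $\Gamma(3)^{1/2}=\sqrt2$. Both costs are of
the order of $1/\tau_0=nV(\ph_0)$, and \eqref{eq:cap} gives the exponent. This
proves part 3, and part 1 in this case.

\emph{The case $\sigma=\sigma_*$.} Now $\beta=0$. Letting $\kappa\to0$ in
\eqref{eq:R} gives $\limsup\tau_0R\leqslant1$. By \eqref{eq:reg},
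$nI(\ph_0)\to0$. So Lemma \ref{lem:lower}(b) with $m=5$ and $\ph=\ph_0$ gives
$\tau_0T\geqslant1/5-o(1)$ w.h.p.
\end{proof}

In terms of the dimension, with rounded endpoints, the theorem reads as follows.
\begin{center}
\begin{tabular}{|c|c|}
\hline
$\lim d/\log_2n$ & asymptotic gain $R/T$\\
\hline
below $2.88$ & less than $\sqrt2$\\
$2.88$ to $2.94$ & $5$\\
$2.94$ to $3.18$ & $4$\\
$3.18$ to $3.62$ & $3$\\
$3.62$ to $4.82$ & $2$\\
above $4.82$ & $1$\\
\hline
\end{tabular}
\end{center}

The closest earlier results are those of Volnyansky \cite{Vol} and of Volnyansky and
Pestov \cite{VP}, in the corrected form given by Pestov \cite[Section 4.1.3]{Pes}.
They assume $d=\omega(\log n)$. They give a cost of $\Omega(n/(d\log n))$ for
arbitrary pivots, and of $(1-o(1))n$ for pivots taken from $X$. They apply to a much
wider class of spaces than Theorem \ref{thm:main} does, but do not reach the
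dimensions at which pivots work. The lower bound of Ch\'avez and Navarro \cite{CN}
is for random pivots. Comparisons between selection methods, such as
\cite{BNC,ZCGJ}, are experimental. We know of no earlier bound on the gain over all
possible pivots in the range treated here.

The idea of giving each data point a pivot at an unusual distance from it is the
basis of the extreme pivots of \cite{RCRT}. Lemma \ref{lem:upper} carries it out
with pivots that are not data points. That construction needs only one stored
distance per data point.

\chapter{Pivots chosen during the query}
Suppose now that all distances within $X$ are stored. Every data point whose
distance to $q$ has been computed then becomes a pivot, and the next point may be
chosen in the light of the earlier answers. This is the principle of AESA
\cite{Vid}.

\begin{definition}
A set $S\subset X$ is a \emph{certificate} for $q$ if every $x\in X\setminus S$ with
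$\rho(q,x)>r$ is separated from $q$ by some point of $S$. Let $A=A(X,q)$ be the
least size of a certificate.
\end{definition}

Hetland \cite{Het} studied this quantity, essentially, as the domination number of
a directed graph, and computed it on examples. His Lemma 1 shows that the bounds
given by the triangle inequality are attained in some metric space. It follows that
an algorithm that is correct in every metric space, and computes distances from $q$
only to data points, must compute the distances to a whole certificate. So $A$ is a
lower bound for all such algorithms.

For the upper bound we use the following algorithm. Its ordering rule is the usual
one for AESA, frozen after an initial batch of pivots. An initial batch is also used
in \cite{SMO}.

\begin{quote}
\textbf{Algorithm.} Compute the distances from $q$ to the first $d^3$ data points
$x_1,\dots,x_{d^3}$. Give every other data point $x$ the score
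\[
d^{-3}\sum_{i\leqslant d^3}|\rho(q,x_i)-\rho(x,x_i)| .
\]
Compute the distances from $q$ to these points in order of increasing score. Stop
as soon as every unexamined point is separated from $q$ by an examined one.
\end{quote}
It is correct in every metric space and uses no coordinates.

\section{Separation by a pivot at a given distance}
Fix $q$. Let $p$ and $x$ be independent uniform points, conditioned to lie at
distances $a$ and $t>r$ from $q$. Replacing $p$ by $-p$ does not affect separation,
so we may take $a\leqslant\pi/2$. If $\psi$ is the angle between them at $q$, then
\[
\cos\rho(p,x)=\cos a\cos t+\sin a\sin t\cos\psi .
\]
The variable $\cos\psi$ is distributed as a coordinate of a uniform point of
$\mathbb S^{d-2}$, even if one of $p$, $x$ is fixed. Put $U(z)=\Pr(\cos\psi>z)$. For
$z<1$, formulas \eqref{eq:plane} and \eqref{eq:cap} give
\[
U(z)\leqslant(1-z_+^2)^{(d-3)/2},\qquad U(z)=(1-z_+^2)^{d/2}e^{o(d)},
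\]
the second locally uniformly. Computations of this kind are standard for spherical
filters \cite{BDGL}. Define
\begin{align*}
z_r(a,t)&=\frac{\cos a\cos t-\cos(a+r)}{\sin a\sin t}
=\frac{\sin r-(\cos r-\cos t)\cot a}{\sin t},\\
K_r(a,t)&=\sin^2a\,\bigl(1-z_r(a,t)_+^2\bigr).
\end{align*}

\begin{lemma}\label{lem:z}
Let $0<a\leqslant\pi/2$, $r<t<\pi$ and $z=z_r(a,t)$.
\begin{enumerate}
\item[(a)] The probability that $p$ separates $q$ and $x$ lies between $U(z)$ and
$2U(z)$.
\item[(b)] $z$ is increasing in $a$. It is nonincreasing in $t$ for
$t\leqslant\pi/2$, and for all $t$ if $a\leqslant(\pi-r)/2$.
\item[(c)] $K_r(a,t)$ is strictly increasing in $a$ for $a\leqslant(\pi-r)/2$. If
$z\geqslant0$, then
\[
K_r(a,t)=\frac{(\cos r-\cos t)(\cos t-\cos(2a+r))}{\sin^2t}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The event $\rho(p,x)>a+r$ is the event $\cos\psi<-z$. The event $\rho(p,x)<a-r$
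requires
\[
\cos\psi>z+\frac{2\cos a\,(\cos r-\cos t)}{\sin a\sin t}\geqslant z .
\]

(b) Monotonicity in $a$ is visible in the second formula for $z$. The derivative of
$z$ with respect to $\cos t$ has the sign of $\cos a-\cos(a+r)\cos t$. This is
nonnegative in both of the stated ranges.

(c) The formula follows by expanding $\sin^2a\sin^2t\,(1-z^2)$ and using
\begin{align*}
\cos^2a+\cos^2(a+r)&=1+\cos r\cos(2a+r),\\
2\cos a\cos(a+r)&=\cos r+\cos(2a+r).
\end{align*}
If $z\leqslant0$ then $K_r=\sin^2a$. Both expressions increase strictly for
$a\leqslant(\pi-r)/2$.
\end{proof}

Write $K=K_\theta$ and $a_0=(\pi-\theta)/2$. Since $z_\theta(a_0,t)\geqslant0$, part
(c) gives $K(a_0,t)=W(t)$.

Suppose that $\sigma<\sigma_*$, so that $\theta<a_0$. By Lemma \ref{lem:z}, the
continuous function $K(\min\{\ph,a_0\},\ph)$ increases strictly on
$[\theta,\pi/2]$, from $0$ to $\cos\theta>\sigma$. Let $\ph_A$ be the point at which
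it equals $\sigma$. For $\theta<\ph\leqslant\ph_A$ we have
$K\leqslant\sigma<\sin^2\min\{\ph,a_0\}$, so $z>0$ and the formula in (c) applies.
Thus $\ph_A$ is the smallest solution $\ph>\theta$ of
\begin{equation}\label{eq:phiA}
(\cos\theta-\cos\ph)\bigl(\cos\ph-\cos\min\{2\ph+\theta,\pi\}\bigr)=\sin^2\theta\,\sin^2\ph .
\end{equation}

\section{The optimal cost}
\begin{theorem}\label{thm:adaptive}
In the setting of Theorem \ref{thm:main}, let $q$ be uniform and independent of $X$.
\begin{enumerate}
\item If $\sigma>\sigma_*$, then $A/n\to1$ in probability.
\item If $\sigma<\sigma_*$, then w.h.p.\ both $A$ and the cost of the algorithm above
are
\[
(\sin\ph_A/\sin\theta)^{d+o(d)} .
\]
Moreover $\ph_A<\ph_T$, so that $T/A\geqslant n^c$ w.h.p.
\end{enumerate}
\end{theorem}
\begin{proof}
For a fixed $\ph>\theta$, let $X_\ph$ be the set of data points with
$r<\rho(q,x)\leqslant\ph$. Its size is binomial with an exponentially large mean, so
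w.h.p.\ $|X_\ph|=(1+o(1))nV(\ph)$.

\emph{Points that nothing discards.} Suppose that $W(\ph)<\sigma$. The expected
number of points of $X_\ph$ separated from $q$ by some other data point is at most
$nV(\ph)\cdot nw(\ph)=o(nV(\ph))$. All the remaining points of $X_\ph$ belong to
every certificate. So w.h.p.
\begin{equation}\label{eq:all}
A\geqslant(1-o(1))nV(\ph).
\end{equation}
If $\sigma>\sigma_*$ we can take $\ph>\pi/2$, which proves part 1. From now on
$\sigma<\sigma_*$.

\emph{Lower bound.} Fix $\ph\in(\theta,\ph_A)$. We show that w.h.p.\
$A\geqslant c\,nV(\ph)$. If $\ph\geqslant a_0$, then $W(\ph)=K(a_0,\ph)<\sigma$ and
\eqref{eq:all} applies. So assume that $\ph<a_0$. Then $K(\ph,\ph)<\sigma$.

Call a data point \emph{inner} if it is within $\ph$ of $q$ or of $-q$, and
\emph{outer} otherwise. By Lemma \ref{lem:z}, the expected number of points of
$X_\ph$ separated from $q$ by another point that is inner is at most
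\[
n^2V(\ph)\int_0^\ph4V'(a)\,U(z_r(a,\ph))\,da
\leqslant n^2V(\ph)\cdot2\pi\sqrt d\;K_r(\ph,\ph)^{(d-3)/2}=o(nV(\ph)).
\]
Now condition on an outer point $p$. The number of other points of $X_\ph$ that it
separates from $q$ is binomial. By Lemma \ref{lem:z} its mean is at most
\[
2nV(\ph)\,U(z_r(\ph,\ph))=\bigl(K(\ph,\ph)/\sigma\bigr)^{d/2}e^{o(d)}\leqslant e^{-cd}.
\]
Choose a constant integer $\ell$ with $ne^{-c\ell d}\to0$. By the union bound,
w.h.p.\ no outer point separates $\ell$ or more other points of $X_\ph$ from $q$.

Apart from the $o(nV(\ph))$ points separated by other inner points, each point of
$X_\ph$ is either in the certificate or separated by an outer point of it. Hence
$\ell A\geqslant(1-o(1))nV(\ph)$. As $\ph<\ph_A$ was arbitrary, this gives the lower
bound on the exponent.

\emph{The nearest points form a certificate.} Fix $\ph\in(\ph_A,\pi/2)$, and choose
$a<\min\{\ph,a_0\}$ with $K(a,\ph)>\sigma$. Condition on a data point $x$ with
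$\rho(q,x)>\ph$. By Lemma \ref{lem:z}(a) and (b), each other data point lies within
$a$ of $q$ and separates $q$ and $x$ with probability at least
\[
V(a)\,U(z_r(a,\ph))=K(a,\ph)^{d/2}e^{o(d)}\geqslant e^{cd}/n .
\]
These events are independent. So with probability at least $1-n\exp(-e^{cd}/2)$,
every data point farther than $\ph$ from $q$ is separated from $q$ by a data point
within $\ph$ of $q$.

\emph{The algorithm finds them.} For unit vectors $y$ and $p$,
\[
\rho(y,p)=\pi/2-\langle y,p\rangle+O(|\langle y,p\rangle|^3).
\]
Given $q$ and $x$, the expected score of $x$ is therefore
$\alpha_d\|q-x\|+O(d^{-3/2})$. Here $\alpha_d=\E|\langle q,x_1\rangle|$ is of order
$d^{-1/2}$. For fixed $\xi>0$, Hoeffding's inequality shows that the score deviates
from its mean by more than $\xi\alpha_d$ with probability at most $2e^{-cd^2}$.
Since $n=e^{O(d)}$, w.h.p.\ no score deviates by this much.

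Given $\eps>0$, take $\xi$ small enough. Then every scored point within $\ph$ of $q$
comes before every scored point farther than $\ph+\eps$. By the previous step, the
algorithm stops before it reaches any of the latter. Its cost is thus w.h.p.\ at
most $d^3+2nV(\ph+\eps)$. It is also at least $A$. Letting $\ph\to\ph_A$ and
$\eps\to0$ gives the exponent.

\emph{Comparison with fixed pivots.} Put $a=\min\{\ph_T,a_0\}$. Since $z$ is
increasing in $a$,
\[
K(a,\ph_T)\geqslant\frac{\sin^2a}{\sin^2a_0}\,W(\ph_T)>W(\ph_T)\sin^2\ph_T=\sigma .
\]
Hence $\ph_A<\ph_T$. Part 3 of Theorem \ref{thm:main} completes the proof.
\end{proof}

For $n=2^d$ we have $\theta=\pi/6$. Equations \eqref{eq:u} and \eqref{eq:phiA} then
give the exponents $0.47$ and $0.34$ quoted in the introduction. As $\sigma\to0$,
the same equations show that the base $\sin\ph_T/\sin\theta$ for fixed pivots tends
to $\sqrt2$. The base $\sin\ph_A/\sin\theta$ for adaptive pivots tends to
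$1.260\ldots$, the positive root of
\[
3t^4+4t^3-6t^2-4t-1=0 .
\]

For $\sigma_*<\sigma<3/4$ the comparison goes the other way. By Theorem
\ref{thm:adaptive}, any algorithm that is correct in every metric space and uses
only data points as pivots must examine almost all of them. Yet by Lemma
\ref{lem:upper} a fixed set of synthetic pivots saves a factor between two and five.

Some things remain open. For $\sigma<\sigma_*$ we have bounded the gain of fixed
pivots by $\sqrt2$ but have not determined it. At the transition values
$\sigma_*,\sigma_5,\dots,\sigma_2$ we have not determined it either, and Theorem
\ref{thm:adaptive} omits $\sigma=\sigma_*$. We have not shown that AESA itself
attains the optimal exponent. Our results also say nothing about strongly
nonuniform data, or about a storage budget that forces the number of pivots far
below its optimum. In those situations selection may be worth more.

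For uniform data on the sphere in our setting, the practical conclusion is that a
better way of selecting fixed pivots can save only a small constant factor. Where
indexing gives a polynomial speedup, a further power of $n$ is available by letting
the query choose its own pivots.

\end{document}
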